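# Two attractors or arbitrarily many: plasticity-induced multistability between the fast and slow limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian plasticity can make a neural circuit bistable, and so let it retain a trace of past stimuli. In a model with a single synaptic gain, Barzon, Busiello, and Nicoletti find at most two stable states, whether plasticity is much slower or much faster than the input. We ask how many attractors a repeated stimulus sequence can create between these limits. Once the fast neural activity is averaged out, the gain obeys a driven scalar equation. We prove a dichotomy for every such equation with an analytic S-shaped equilibrium curve and a stimulus range extending beyond both ends of the hysteresis loop. Either no periodic input creates more than two attractors, or sequences of only two stimuli approximate every increasing map into the interval between the two stable states. In the second case, any number of attractors can be placed anywhere in that interval. An explicit inequality decides between the cases. Both occur in the circuit, and the parameters originally used for sequence discrimination belong to the second. For a rate unit with tanh activation, the boundary lies exactly at self-coupling $3/2$. We do not bound the length of the sequences or their tolerance to noise.

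## I. Introduction

A neural circuit can respond to the order of events only if its state depends on their history. Activity-dependent synapses supply such a state, and they are central to theories of working memory and temporal processing [1, 2]. When synaptic feedback creates several attractors, different sequences can leave the circuit in different ones [3]. The number of attractors then limits how many histories can be kept apart.

Barzon, Busiello, and Nicoletti [4] studied a minimal version of this mechanism, in which one Hebbian gain multiplies all the connections of an excitatory-inhibitory circuit. Slow plasticity follows the average input, and fast plasticity equilibrates to each stimulus separately. The two limits lead to self-consistency equations of the same form, with at most two stable solutions. This suggests that two is the limit for such a circuit. However, neither equation describes a gain that is still moving when the stimulus changes.

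That situation belongs to the theory of periodically forced scalar equations. If the third derivative of the drift has a fixed sign, there are at most three periodic solutions [5, 6]. If the coefficients of the nonlinearity may vary in time, there is no bound even for polynomials of fixed degree [7]. Less is known when the nonlinearity is fixed and only the input varies. Six periodic solutions were found numerically for a quartic [8], and extra attractors occur in forced mean-field and Wilson-Cowan equations [9, 10]. Seven limit cycles were recently established for a piecewise linear bistable equation [11]. We know of no earlier necessary and sufficient condition for the bound of three, nor of a proof that one fixed bistable equation admits no bound at all.

Here we give both, for analytic S-shaped equilibrium curves and stimulus ranges that cover the hysteresis loop. Section II summarizes the results and Section III introduces the model. Section IV states the dichotomy, Section V applies it to the circuit, and Section VI discusses its limits. The longer proofs are in the Appendices.

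## II. Main results

We keep neural activity fast and impose no separation between the timescales of plasticity and input. We then count the attractors of the gain when a finite sequence of stimuli is repeated.

For the class of equations just described, the largest possible count is either two or unbounded. If one periodic input creates three attractors, then other inputs create any number. They need only two stimuli, and the attractors can be placed as close as desired to prescribed points between the two stable states. Sorting the same stimuli into two blocks leaves a single attractor.

A sufficient condition for the unbounded case involves only constant stimuli: at some amplitude, a stable state attracts more slowly than the unstable state repels. Under this condition the count remains unbounded even if every stimulus must last much longer than the plasticity time, provided intermediate amplitudes are allowed. We verify the condition analytically for the parameters used for sequence discrimination in Ref. [4].

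## III. Model

We take the circuit of Ref. [4] with unit decay rates and the stimulus $h(t)$ delivered to the excitatory population:

$$
\tau\dot{\boldsymbol x}=-\boldsymbol x+we^{\gamma}\begin{pmatrix}1&-k\\1&-k\end{pmatrix}\boldsymbol x+h(t)\begin{pmatrix}1\\0\end{pmatrix}+\sqrt{2\tau D}\,\boldsymbol\xi,
\qquad
\tau_p\dot\gamma=-\gamma+p\,x_Ex_I .
\tag{1}
$$

Here $w>0$ is the baseline coupling, $k>1$ the relative inhibition, $p>0$ the Hebbian strength, and $\boldsymbol\xi$ a white noise. As in both limits of Ref. [4], we let $\tau\to0$ and replace $x_Ex_I$ by its stationary mean. With time in units of $\tau_p$ and $u=h^2$,

$$
\dot\gamma=-\gamma+p\,f(\gamma,u),\qquad f=\Sigma(\gamma)+u\,b(\gamma).
\tag{2}
$$

All our results on the circuit concern Eq. (2). The moments computed in Ref. [4] can be written as

$$
b=ms(1+ms),\qquad \Sigma=D(A_1\tilde s-A_2s),\qquad
s=\frac{we^\gamma}{m+we^\gamma},\qquad \tilde s=\frac{s}{2-s},
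\tag{3}
$$

where $m=1/(k-1)$, $A_1=4km^2+1$, and $A_2=2km^2+1$. Since $b>0$, the coordinate $y=\int d\gamma/(pb)$ makes the input additive:

$$
\dot y=u(t)-\Phi(y),\qquad u(t)\in[u_0,u_1].
\tag{4}
$$

The function $\Phi=(\gamma/p-\Sigma)/b$ gives the input at which a state is an equilibrium. Any scalar rule whose drift is affine in $u$, with a positive coefficient, has the same form. We therefore study Eq. (4) in general, under one hypothesis.

**(H)** $\Phi$ is real analytic on an open interval $Y$. Its derivative has exactly two zeros $c_1<c_2$, both simple, and is negative between them. Moreover,
$$u_0<\Phi(c_2)<\Phi(c_1)<u_1,$$
and there are points $y_0,y_1\in Y$ with $\Phi(y_j)=u_j$.

We call $c_1,c_2$ the *folds* and $(\Phi(c_2),\Phi(c_1))$ the *bistable window*. The folds split $I=(y_0,y_1)$ into two stable branches, $I_0=(y_0,c_1)$ and $I_1=(c_2,y_1)$, and an unstable branch $I_m=(c_1,c_2)$. A constant input $u$ in the window has three equilibria $y_-<y_m<y_+$. Its *gap* is the interval $\Gamma(u)=(y_-,y_+)$.

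Inputs are piecewise continuous. A *sequence* is a finite list of constant stimuli with positive durations. The *return map* $P$ of an input on $[0,T]$ sends $y(0)$ to $y(T)$. It is analytic, satisfies $P'>0$, and maps $I$ into itself. For a constant input we write it as $\varphi^u_T$.

When the input is repeated, its periodic responses are the fixed points of $P$, and its *attractors* are the asymptotically stable ones. All fixed points lie in $\bar I$, because the drift points towards $\bar I$ everywhere outside it. By analyticity, there are finitely many. We denote by $n_{\max}$ the supremum of the number of attractors over all periodic inputs.

## IV. Intermediate timescales for unbounded multistability

### A. Two attractors or arbitrarily many

We call Eq. (4) *universal* if the following holds for every gap $\Gamma$ and every compact interval $K\subset Y$: each $C^1$ map $F:K\to\Gamma$ with $F'>0$ is a limit in $C^1(K)$ of return maps of sequences. This property does not depend on whether we use $y$ or $\gamma$.

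Away from the folds, define

$$
E_u=(\Phi-u)\Phi''-\frac{\Phi'^2}{2}-\frac{(\Phi-u)^2\,\Phi'''}{2\Phi'} .
\tag{5}
$$

The test compares this function on the stable and unstable branches:

$$
\sup_{I_j}E_{u_j}\le\inf_{I_m}E_{u_j}\qquad\text{for both } j=0,1 .
\tag{6}
$$

**Theorem 1.** *Assume (H).*

*(a) If Eq. (6) holds, every periodic input has at most three periodic responses, and $n_{\max}=2$.*

*(b) If Eq. (6) fails, the equation is universal and $n_{\max}=\infty$. Each approximation can be realized using only the stimuli $u_0$ and $u_1$, presented for any sufficiently short common duration.*

Appendix A proves (a). The test yields a coordinate, on an interval that spans all the periodic responses, in which the return map has nonpositive Schwarzian derivative. Such a map has few fixed points, as is well known in one-dimensional dynamics [12].

Appendix B proves (b). When the test fails, there are sequences that act near an unstable state as $z\mapsto z+\beta z^3+\dots$, with either sign of $\beta$. We compress all initial conditions into a small neighborhood of that state. We reshape them there by repeating these sequences, and then let the instability magnify the result.

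Obtaining flows by rescaling and iteration is an idea familiar from Nakai's work on groups of germs [13]. Approximating maps through Lie brackets is familiar from ensemble control [14]. Those settings allow each elementary motion to be reversed. Here the decay of the gain cannot be reversed, and Eq. (6) states exactly when this is an obstruction.

### B. Temporal ordering sets the attractors

**Corollary 1.** *Assume that (H) holds and Eq. (6) fails. Choose $n\ge1$ distinct points in a gap and $\varepsilon>0$. There is a sequence of the stimuli $u_0,u_1$, all of equal duration, with exactly $n$ attractors, one within $\varepsilon$ of each point. The same stimuli sorted into two blocks have exactly one attractor.*

*Proof.* Choose $F:\bar I\to\Gamma$ with $F'>0$ and exactly $2n-1$ fixed points, all hyperbolic, with the attracting ones at the chosen points. Every sufficiently $C^1$-close map has the same fixed-point structure.

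Each $y_j$ is a hyperbolic equilibrium that attracts all of $\bar I$ under $u_j$. Hence $(\varphi_t^{u_1})'\le M$ on $\bar I$ for some $M$ and all $t\ge0$. Likewise, $(\varphi_t^{u_0})'<1/M$ on $\bar I$ for all $t$ beyond some $t_0$.

Apply Theorem 1(b) to $F\circ(\varphi^{u_0}_{t_0})^{-1}$ on $\varphi^{u_0}_{t_0}(\bar I)$, with a common duration that divides $t_0$. Precede the resulting sequence by $u_0$ for time $t_0$. The full sequence approximates $F$, while its sorted version is a contraction of $\bar I$. ∎

Universality also provides transitions between states. Take disjoint closed intervals $J_1<\dots<J_n$ of positive length in a gap, and any nondecreasing map $g$ of $\{1,\dots,n\}$ into itself. Some sequence then sends every $J_i$ into the interior of $J_{g(i)}$. For example, three such sequences operate the single gain as an $n$-level counter with "up", "down", and "hold" commands.

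### C. The effect of stimulus duration

Theorem 1(b) uses brief stimuli. Under a simple condition on relaxation rates, they are unnecessary.

**Theorem 2.** *Assume (H). Suppose that some input in the window has a stable equilibrium $y_s\in\{y_-,y_+\}$ with*

$$
\Phi'(y_s)<|\Phi'(y_m)| .
\tag{7}
$$

*Then Eq. (6) fails. Moreover, for every $\Delta>0$, the equation remains universal when each stimulus must last at least $\Delta$ and may take any value in $[u_0,u_1]$.*

The proof is in Appendix B. The theorem is consistent with the fast limit of Ref. [4], which fixes the stimuli and then lets their durations diverge. Here the number of stimuli and their amplitudes depend on $\Delta$.

The two sides of Eq. (7) are the rates of attraction and repulsion, so they can be computed in any coordinate. Let $X$ be the drift in such a coordinate, and let $d$ be the distance between two equilibria that are about to merge at a fold. The integral of $X'$ between them vanishes, so the trapezoidal rule gives

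$$
X'(y_s)+X'(y_m)=\frac{d^2}{6}X'''(\eta)
$$

at some intermediate point $\eta$. Consequently,

$$
X'''>0\ \text{ at a fold}\quad\Longrightarrow\quad\text{Eq. (7)}.
\tag{8}
$$

For the circuit, it is enough that $\partial_\gamma^3f>0$ at a point where $f$ is tangent to the line $\gamma/p$.

## V. Coupling strength selects the regime

### A. Regimes of the excitatory-inhibitory circuit

Let $0\le h\le h_{\max}$, so that $u_0=0$ and $u_1=h_{\max}^2$.

**Theorem 3.** *Let $k>1$, $p>0$, $D\ge0$, and $pDA_1\le8/3$. There is a coupling $w_c>0$ such that Eq. (2) has the following properties.*

*(i) If $w\ge w_c$, then $n_{\max}=1$.*

*(ii) If $w<w_c$, there is a bistable window of positive inputs. Whenever $h_{\max}^2$ lies above it, (H) holds and $n_{\max}\in\{2,\infty\}$.*

*(iii) The window shrinks to a point $u_c$ as $w\uparrow w_c$. For each fixed $h_{\max}^2>u_c$, we have $n_{\max}=2$ for all $w<w_c$ close enough to $w_c$.*

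*(iv) For all sufficiently small $w$, Eq. (7) holds. Hence $n_{\max}=\infty$ whenever $h_{\max}^2$ lies above the window.*

*(v) For $k=1.1$, $D=0.1$, and $p\le0.06$, the conclusion of (iv) holds for every $w\le2$.*

The proof is in Appendix C. Part (v) includes the values $k=1.1$, $D=0.1$, $w=2$, $p=0.04$ of Fig. 4 in Ref. [4]. For these values, any $h_{\max}\ge1.55$ is sufficient. Switching one such stimulus on and off therefore gives this circuit any prescribed number of attractors.

### B. An exact threshold for a rate unit

**Corollary 2.** *Consider $\dot y=-y+c\tanh y+u(t)$ with $c>1$, and an input range extending beyond both ends of the window. Then $n_{\max}=2$ for $c\le3/2$, and the equation is universal for $c>3/2$.*

*Proof.* Put $v=\operatorname{sech}^2y$. Then $\Phi'=1-cv$ and $\Phi'''=c(6v^2-4v)$, so

$$
\Phi'''+4\Phi'=6c\left(v-\tfrac23\right)^2+4-\tfrac{8c}{3}.
$$

For $c\le3/2$ this is nonnegative. The constant $q=2$ is then admissible in the sense of Appendix A, which gives $n_{\max}=2$. At a fold $v=1/c$, so $X'''=-\Phi'''=4-6/c$. For $c>3/2$, Eq. (8) and Theorem 2 apply. ∎

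The value $3/2$ is known as the tricritical coupling of the mean-field Ising model in a bimodal random field [15]. That model corresponds to very rapid symmetric switching of the argument of $\tanh$. Corollary 2 shows that no waveform produces a third attractor below this value, and that no finite bound survives above it.

## VI. Discussion

The fast and slow limits do not determine how multistable a plastic circuit can be. Two circuits may have the same bifurcation structure in both limits, while one never exceeds two attractors and the other supports any number. Under (H), nothing lies between these cases. The sufficient condition in Eq. (7) compares two rates under a constant stimulus, so it can in principle be tested without knowing the plasticity rule.

The additional attractors are maintained by the stimulus sequence. They require no further populations or synaptic variables, and they disappear when the input is held constant. The temporal order of the stimuli therefore determines which memory states are available.

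Our construction gives no bound on sequence length. It also passes through stages in which different states are very close together. At finite $\tau/\tau_p$, neural fluctuations should make the attractors metastable, and we have not estimated their lifetimes. Finding how many attractors survive at a given sequence length and noise level is the natural next question. The classification for stimulus ranges that cover only one fold also remains open.

## Appendix A: Bound on the number of periodic responses

For an increasing map $P$, write $NP=P''/P'$ and $SP=P'''/P'-\frac32(P''/P')^2$. These obey the chain rules

$$
N(Q\circ P)=(NQ\circ P)P'+NP,\qquad S(Q\circ P)=(SQ\circ P)P'^2+SP .
\tag{A1}
$$

For any input, differentiating Eq. (4) with respect to the initial condition shows that the time-$t$ map satisfies

$$
\partial_tP_t'=-\Phi'(P_t)P_t',\quad
\partial_tNP_t=-\Phi''(P_t)P_t',\quad
\partial_tSP_t=-\Phi'''(P_t)P_t'^2 .
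\tag{A2}
$$

Call a function $q$ on $I$ *admissible* if it is locally Lipschitz, is $C^1$ except possibly at one point, and satisfies

$$
L_u[q]:=\Phi'''+2q\Phi'+(\Phi-u)q'\ge0\qquad\text{for all }u\in[u_0,u_1].
$$

Step 1 constructs an admissible $q$ from Eq. (6). Steps 2 to 4 show that any admissible $q$ gives the conclusion of Theorem 1(a).

**Step 1: construction of $q$.** Choose constants $C_j$ between the two sides of Eq. (6). Put $Z_j=\Phi-u_j$, which does not vanish on $I$, and define $q_j$ by

$$
Z_j\Phi''-\tfrac12\Phi'^2+q_jZ_j^2=C_j .
\tag{A3}
$$

Differentiation gives $L_{u_j}[q_j]=0$. The expression $L_u[q_j]$ is affine in $u$, and at $u=\Phi(y)$ it equals $\Phi'''+2q_j\Phi'$. Using Eq. (5),

$$
L_u[q_j]=\frac{u-u_j}{Z_j}\cdot\frac{2\Phi'\,(C_j-E_{u_j})}{Z_j^2}.
$$

The first factor is nonnegative on $I$. The second is nonnegative on $I_j\cup I_m$, and it remains so on $I_j$ if $C_j$ is increased.

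We use $q_0$ to the left of a junction and $q_1$ to its right:

- If $q_0=q_1$ somewhere in $[c_1,c_2]$, place the junction there.
- If $q_0<q_1$ throughout $[c_1,c_2]$, increase $C_0$ until they agree at $c_1$, and join them there.
- If $q_1<q_0$ throughout, increase $C_1$ until they agree at $c_2$, and join them there.

In each case the result is admissible.

**Step 2: an inequality for all return maps.** By Eq. (A2), for almost every $t$,

$$
\partial_t\left[SP_t+q(P_t)P_t'^2\right]=-P_t'^2\,L_{u(t)}[q](P_t)\le0 .
\tag{A4}
$$

The junction causes no difficulty. At almost every time spent there the velocity vanishes, so the $q'$ term is absent, and $\Phi'''+2q\Phi'\ge0$ there by continuity. Thus every return map satisfies

$$
SP+(q\circ P)P'^2\le q\quad\text{on }I .
\tag{A5}
$$

**Step 3: gaps are short.** We use the classical relation between the Schwarzian derivative and the equation $\psi''+\frac12q\psi=0$ [16]. Call an interval $J\subset I$ *short* if no nonzero solution has two zeros in $J$. Every point has a short neighborhood.

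If $J$ is short, so is $P(J)$. To see this, suppose that a solution $\psi$ has two zeros in $P(J)$. Then $(\psi\circ P)P'^{-1/2}$ has two zeros in $J$. It solves the same equation with $q$ replaced by the left side of Eq. (A5). By Sturm's comparison theorem, the solution of the original equation that vanishes at the first zero vanishes again no later than the second. This contradicts the shortness of $J$.

A constant input $u$ in the window stretches a small neighborhood of $y_m$ over any compact subinterval of $\Gamma(u)$. Hence $\Gamma(u)$ is short. The endpoints $y_\pm(u)$ extend continuously to the closed window, so the two limiting open gaps are short as well.

**Step 4: counting.** Suppose that a $T$-periodic input has more than one periodic response. Let $\alpha(t)<\omega(t)$ be the lowest and the highest. Their difference is periodic, so

$$
\int_0^T[\Phi(\omega)-\Phi(\alpha)]\,dt=0 .
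\tag{A6}
$$

Choose the origin of time so that $\Phi(\alpha)=\Phi(\omega)$ there. The interval $(\alpha,\omega)$ then lies in a gap or a limiting gap. It is therefore short, and its closure lies in $I$.

Let $\psi$ be the solution with $\psi(\alpha)=0$ and $\psi'(\alpha)=1$. It is positive on $(\alpha,\omega)$. Otherwise a solution vanishing just to the right of $\alpha$ would have two zeros in that interval. The coordinate $\theta=\int\psi^{-2}dy$ satisfies $S\theta=q$, and it maps $(\alpha,\omega)$ onto $(-\infty,\theta_+)$ for some $\theta_+\le\infty$.

The map $\tilde P=\theta\circ P\circ\theta^{-1}$ is an increasing bijection of $(-\infty,\theta_+)$. By Eqs. (A1) and (A5), $S\tilde P\le0$. Equivalently, $v=\tilde P'^{-1/2}$ is convex.

If $v'$ were negative somewhere, $v$ would grow at least linearly towards $-\infty$. Then $\tilde P'=v^{-2}$ would be integrable there, contradicting surjectivity. So $v'\ge0$ and $\tilde P$ is concave. If $\theta_+=\infty$, the same argument at the other end shows that $\tilde P$ is affine. If $\theta_+<\infty$, the concave function $\tilde P-\mathrm{id}$ tends to zero at $\theta_+$.

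In both cases, two interior fixed points would force an interval of fixed points, whereas there are only finitely many. Hence $P$ has at most three fixed points. Between two attractors there is always a non-attracting fixed point, so there are at most two attractors. A constant input in the window attains this number. ∎

## Appendix B: Construction of stimulus sequences

We prove Theorems 1(b) and 2 together. Fix $\Delta\ge0$, with $\Delta=0$ for Theorem 1(b). Let $\mathcal S$ be the set of return maps of sequences whose stimuli all last at least $\Delta$. It is closed under composition.

### 1. Steering and holding

For any $y\in\bar I$ and $y'\in I$, some map in $\mathcal S$ *steers* $y$ to $y'$. Indeed, $\varphi_t^{u_0}(y)<y'<\varphi_t^{u_1}(y)$ for large $t$, and the intermediate value theorem supplies a suitable $u$.

The constant input $\Phi(e)$ *holds* a point $e$ fixed. Put $\chi=-\Phi'''/(2\Phi')$. If $e$ is not a fold, Eq. (A2) shows that a hold $H$ of duration $t$ satisfies, at $e$,

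$$
H'=\rho=\exp[-\Phi'(e)t],\qquad NH=\frac{\Phi''(e)}{\Phi'(e)}(\rho-1),\qquad SH=\chi(e)(1-\rho^2).
\tag{B1}
$$

At a fold $c_i$ it satisfies

$$
H'=1,\qquad NH=-\Phi''(c_i)\,t,\qquad SH=-\Phi'''(c_i)\,t .
\tag{B2}
$$

### 2. Transfers of both signs

A *transfer* is a map $R\in\mathcal S$ together with points $e\in I_m$ and $e'=R(e)\in I_0\cup I_1$. Define its index as

$$
\sigma=SR(e)+\chi(e')R'(e)^2-\chi(e).
$$

Suppose that $R=\varphi_t^u$, and put $Z=\Phi-u$. Then $Z$ does not vanish along the trajectory, and $R'(e)=Z(e')/Z(e)$. As in Eq. (A3), the function $q=(\frac12\Phi'^2-Z\Phi'')/Z^2$ satisfies $L_u[q]=0$ there. The identity in Eq. (A4) gives $SR(e)=q(e)-q(e')R'(e)^2$. Since $E_u=Z^2(\chi-q)$, we obtain

$$
\sigma=\frac{E_u(e')-E_u(e)}{Z(e)^2}.
\tag{B3}
$$

The flow of $u_j$ carries every point of $I_m$ through every point of $I_j$. Failure of Eq. (6) therefore gives a transfer of positive index when $\Delta=0$.

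Next take $u$ in the window, and consider the trajectory from $y_m$ to a stable equilibrium $y_s$. Let $e\to y_m$ and $e'\to y_s$ along it. The transit time diverges, so it eventually exceeds $\Delta$, and

$$
E_u(e')-E_u(e)\longrightarrow\tfrac12\left[\Phi'(y_m)^2-\Phi'(y_s)^2\right].
$$

Under Eq. (7) the limit is positive. It is negative when $u$ is close to $\Phi(c_1)$ and $y_s=y_+$, because then $\Phi'(y_m)$ is close to zero while $\Phi'(y_+)$ is not. So a transfer of negative index always exists, and under the assumptions of either theorem there are transfers of both signs.

### 3. Cubic return maps

Fix an input $u_*$ in the window, with gap $\Gamma$ and unstable equilibrium $o$. Given a transfer of index $\sigma\ne0$, we construct $Q\in\mathcal S$ with

$$
Q(o)=o,\qquad Q'(o)=1,\qquad Q''(o)=0,\qquad \sigma\,Q'''(o)>0 .
\tag{B4}
$$

Fix steering maps $o\to e$, $e'\to c_1$, $c_1\to c_2$, and $c_2\to o$. Let $1/C$ be the product of $R'(e)$ and their four derivatives at these starting points. For large $\rho$, define $Q$ by the following steps:

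1. Steer from $o$ to $e$.
2. Hold at $e$ with multiplier $\rho$, apply $R$, and hold at $e'$ with multiplier $C/\rho$.
3. Steer to $c_1$ and hold for time $t_1$.
4. Steer to $c_2$ and hold for time $t_2$.
5. Steer back to $o$.

Both holds in step 2 last longer than $\Delta$ when $\rho$ is large. The choice of $C$ gives $Q'(o)=1$.

By Eqs. (A1) and (B1), the map in step 2 has derivative $CR'(e)$ at $e$, with $N=O(\rho)$ and $S=\sigma\rho^2+O(1)$. Its derivative does not depend on $\rho$. Composing with the other steps and using Eq. (B2),

$$
NQ(o)=r(\rho)-\mu_1\Phi''(c_1)t_1-\mu_2\Phi''(c_2)t_2,
\qquad
SQ(o)=\mu_0\sigma\rho^2+O(1+t_1+t_2).
$$

Here the $\mu_i$ are positive constants, and $r(\rho)=O(\rho)$ does not depend on $t_1,t_2$. Because $\Phi''(c_1)<0<\Phi''(c_2)$, we can choose $t_1,t_2>\Delta$, both $O(\rho)$, so that $NQ(o)=0$. Then $Q'''(o)=SQ(o)=\mu_0\sigma\rho^2+O(\rho)$. This proves Eq. (B4) for large $\rho$.

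### 4. Approximation of increasing maps

We use the convergence of Euler's method in the following form. Let $G_n=\mathrm{id}+\delta_nV_n$, where $\delta_n\downarrow0$ and $V_n$ converges to a smooth field $V$ in $C^1$ on compact sets. Then

$$
G_n^{\lfloor t/\delta_n\rfloor}\longrightarrow\exp(tV)
\tag{B5}
$$

in $C^1$ on every compact interval where the flow $\exp(tV)$ is defined. The orbits converge by the discrete Gronwall inequality. The logarithms of the derivatives then converge as Riemann sums of $V'$.

An equilibrium $e$ of a constant input $u$, with $\nu_e=-\Phi'(e)\ne0$, has the analytic linearizing coordinate

$$
\kappa_e(y)=(y-e)\exp\int_e^y\left[\frac{\nu_e}{u-\Phi(\eta)}-\frac1{\eta-e}\right]d\eta .
$$

It is defined up to the neighboring equilibria, has $\kappa_e'(e)=1$, and satisfies $\kappa_e\circ\varphi^u_t=\exp(\nu_et)\,\kappa_e$. Write $\kappa=\kappa_o$ and $\nu=\nu_o>0$. Then $z=\kappa(y)$ maps $\Gamma$ onto $\mathbb R$. In this coordinate, Eq. (B4) provides two maps in $\mathcal S$,

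$$
Q_\pm(z)=z\pm\beta_\pm z^3+O(z^4),\qquad\beta_\pm>0 .
$$

Fix a compact interval $K\subset Y$. Let $\mathcal F$ be the space of $C^1$ maps $K\to\mathbb R$ with positive derivative. Let $\mathcal R\subset\mathcal F$ consist of the $C^1$ limits

$$
F=\lim_n\ \epsilon_n^{-1}\,\kappa\circ P_n,\qquad P_n\in\mathcal S,\quad P_n(K)\subset\Gamma,\quad\epsilon_n\downarrow0 .
$$

A diagonal argument shows that $\mathcal R$ is closed in $\mathcal F$. If we follow $P_n$ by a hold at $o$ of duration $\nu^{-1}\ln(1/\epsilon_n)$, the resulting return maps converge to $\kappa^{-1}\circ F$. Universality therefore follows once we show that $\mathcal R=\mathcal F$.

*The set $\mathcal R$ is nonempty.* The input $u_0$ has the single equilibrium $y_0$, so $\kappa_{y_0}$ is defined on all of $Y$. Apply $u_0$ for time $n$, followed by a fixed map $W$ that steers $y_0$ to $o$. With $\epsilon_n=\exp[-n\Phi'(y_0)]$, the limit is the analytic map $F_0=W'(y_0)\,\kappa_{y_0}$.

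*It is invariant under translations.* Follow $P_n$ by the stimulus $u_*+\lambda\epsilon_n$ for a fixed time $t>\Delta$. In the variable $\zeta=z/\epsilon_n$, the drift tends to $\nu\zeta+\lambda$ in $C^1$ on compact sets. After replacing $\epsilon_n$ by $e^{\nu t}\epsilon_n$, the limit becomes $F+\lambda(1-e^{-\nu t})/\nu$. The real number $\lambda$ is arbitrary.

*It is invariant under the flows of $\pm\zeta^3$.* In $C^1$ on compact sets,

$$
\epsilon^{-1}Q_\pm(\epsilon\zeta)=\zeta+\epsilon^2\left[\pm\beta_\pm\zeta^3+O(\epsilon)\right].
$$

Follow $P_n$ by $\lfloor t/(\beta_\pm\epsilon_n^2)\rfloor$ copies of $Q_\pm$. By Eq. (B5), $\exp(\pm t\zeta^3)\circ F\in\mathcal R$ whenever this flow is defined on $F(K)$.

*It is invariant under all polynomial flows.* Let $\mathfrak g$ be the set of polynomial fields whose flows preserve $\mathcal R$ in both time directions, wherever they are defined. It is closed under real multiples. Apply Eq. (B5) to the product and to the commutator of two short flows. Since $\mathcal R$ is closed, this shows that $\mathfrak g$ is closed under sums and Lie brackets. It contains $1$ and $\zeta^3$, and

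$$
[\zeta^i,\zeta^j]=(j-i)\,\zeta^{i+j-1}.
$$

Brackets with $1$ give $\zeta^2$ and $\zeta$. Brackets with $\zeta^2$, starting from $\zeta^3$, give all higher powers.

*It equals $\mathcal F$.* Let $F_1\in\mathcal F$ be smooth, and put $F_t=(1-t)F_0+tF_1$ for $0\le t\le1$. This path is generated by the field $V_t=(F_1-F_0)\circ F_t^{-1}$, which extends to a smooth time-dependent field on $\mathbb R$. On a large interval, approximate $V_t$ in $C^1$, uniformly in $t$, by polynomial fields that are piecewise constant in time. Their flows carry $F_0$ to elements of $\mathcal R$ converging to $F_1$. Smooth maps are dense in $\mathcal F$, so $\mathcal R=\mathcal F$.

This proves universality within $\mathcal S$. Approximating a map with $n$ hyperbolic attracting fixed points gives $n_{\max}=\infty$. Under Eq. (7), Theorem 1(a) then shows that Eq. (6) fails, which completes Theorem 2.

To complete Theorem 1(b), note that each drift $u-\Phi$ is a convex combination of $u_0-\Phi$ and $u_1-\Phi$. By Eq. (B5), its flow is a $C^1$ limit of rapid alternations between $u_0$ and $u_1$. By continuity, the finitely many durations can then be rounded to multiples of any sufficiently small common duration. ∎

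## Appendix C: Folds of the self-consistency equation

In this Appendix, primes denote derivatives with respect to $\gamma$, and subscripts denote other derivatives. Put $a=\gamma/p-\Sigma$, so that $\Phi=a/b$. We have $s'=s(1-s)$ and $\tilde s'=\tilde s(1-\tilde s)$. The assumption $pDA_1\le8/3$ gives

$$
a'\ge\frac1p-\frac{DA_1}{4}\ge\frac1{3p}.
\tag{C1}
$$

**Shape of $\Phi$.** From Eq. (3), $a'/b'=G(s)/\ell(s)$, where

$$
\ell=m(1+2ms),\qquad G=\frac1{p\,s(1-s)}+DA_2-\frac{2DA_1}{(2-s)^2}.
$$

Since $s^{-3}+(1-s)^{-3}\ge16$ and $2-s>1$,

$$
G_{ss}=\frac2p\left[s^{-3}+(1-s)^{-3}\right]-\frac{12DA_1}{(2-s)^4}>0 .
$$

Hence $(G_s\ell-G\ell_s)_s=G_{ss}\ell>0$. Also $G/\ell\to\infty$ at both ends of $(0,1)$. Thus $a'/b'$ has exactly one critical point, a nondegenerate minimum.

Now define

$$
\Psi=\frac{b^2}{b'}\,\Phi'=\frac{a'b}{b'}-a,\qquad\text{so that}\qquad\Psi'=b\left(\frac{a'}{b'}\right)'.
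$$

The function $\Psi$ also has exactly one critical point, a nondegenerate minimum, and it tends to $+\infty$ as $\gamma\to\pm\infty$. As a function of $s$, it has the form $\Psi_0(s)+p^{-1}\ln w$, with $\Psi_0$ independent of $w$. Set $w_c=\exp(-p\min\Psi_0)$. Note also that $\Phi\to\pm\infty$ as $\gamma\to\pm\infty$.

**Parts (i) and (ii).** For $w\ge w_c$, the function $\Phi$ is strictly increasing. Equation (A6) excludes two periodic responses. The drift points inward at large $|\gamma|$, so one response exists and attracts every solution.

For $w<w_c$, the derivative $\Phi'$ has exactly two zeros, both simple, and is negative between them. At either zero, $\Phi=a'/b'>0$ by Eq. (C1). Thus (H) holds with $u_0=0$, and Theorem 1 applies.

**Part (iii).** At $w=w_c$ the folds merge, at a level $u_c$. The derivative $\Phi_y$ is then nonnegative with a single double zero, where $\Phi_{yyy}>0$. Take a compact range of $\gamma$ that contains the equilibria of $0$ and $h_{\max}^2$ in its interior. On this range, $\Phi_{yyy}+2q\Phi_y>0$ for a sufficiently large constant $q$. The strict inequality persists for $w$ near $w_c$. This constant is therefore admissible, and Appendix A gives $n_{\max}=2$.

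**Part (iv).** With $\pi(s)=1-6s+6s^2$,

$$
b'''=s(1-s)\left[m\pi(s)+m^2(8s-30s^2+24s^3)\right],
$$

$$
\Sigma'''=D\left[A_1\tilde s(1-\tilde s)\pi(\tilde s)-A_2s(1-s)\pi(s)\right].
$$

As $w\to0$, the second fold tends to $s=1$. In this limit $b'''/(1-s)\to m+2m^2>0$, and the bracket in $\Sigma'''$, divided by $1-s$, tends to $2A_1-A_2>0$. The input at the fold is positive, so $f'''>0$ there for small $w$. Equation (8) applies.

**Part (v).** Here $m=10$, $A_1=441$, $A_2=221$, and $pDA_1\le2.646<8/3$. At $s=1/3$ we have

$$
we^\gamma=5,\qquad\tilde s=\tfrac15,\qquad \frac b{b'}=\frac{39}{46},\qquad\Sigma=\frac{109}{75}<1.46,\qquad\Sigma'>2.14 .
$$

For $w\le2$ we have $\ln(5/w)>0.91>39/46$, and therefore

$$
\Psi=\frac1p\left(\frac{39}{46}-\ln\frac5w\right)+\Sigma-\frac{39}{46}\Sigma'<0 .
$$

So $w<w_c$, and the first fold has $s<1/3$. In this range $74-294s+240s^2>0$, which gives

$$
b'''=10s(1-s)\left[1+s(74-294s+240s^2)\right]\ge10\,s(1-s).
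$$

We also have $\tilde s\le\min(s,1/5)$. Hence $0<\pi(\tilde s)\le1$ and $\pi(s)\le\pi(\tilde s)$. Together with $\tilde s(1-\tilde s)\ge s(1-s)/2$, this yields

$$
\Sigma'''\ge0.1\,s(1-s)\,(220.5-221)\,\pi(\tilde s)\ge-0.05\,s(1-s).
$$

Finally $b'\le52.5$, so Eq. (C1) shows that the input at the fold satisfies $u=a'/b'>0.1$. Thus $f'''\ge0.95\,s(1-s)>0$ at the first fold, and Eq. (8) applies. ∎

**A sufficient amplitude.** Take $w=2$ and $p=0.04$. The function $a$ is increasing with $a(0)<0$, and it is positive at the first fold. So that fold has $\gamma>0$ and $2e^\gamma<5$. There $\Sigma>0$ and $b\ge(4.4/2.25)\,e^{2\gamma}$, so

$$
\Phi(c_1)\le\frac{25\cdot2.25}{4.4}\,\max_{\gamma>0}\gamma e^{-2\gamma}<2.4<1.55^2 .
$$
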